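# Sharp thresholds for the infinite extendibility of microclustering random partitions, and a converse to the Ewens–Pitman central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ewens–Pitman partition of $\{1,\dots,n\}$ with $\theta=\lambda n$ has order $n$ small blocks, and yet for each $n$ it is the restriction of an exchangeable partition of $\mathbb N$. We determine how much of this property survives for a general exchangeable partition whose block-size moments converge at rate $n^{-1/2}$ to a nontrivial limit. Let $D_n(h)$ be the total variation distance between its restriction to $h$ points and the set of infinitely extendible laws. If the limiting factorial moments first fail to be Stieltjes moments at order $k$, then $D_n(h)$ passes from $0$ to $1$ at $h\asymp n^{1-1/\rho}$. Here $\rho=k+1$ or $\rho=k+4/3$, according to the sign of the failure, and we find the exact limit profile in both cases. If they never fail, and a geometric tail condition holds, then $D_n(h)\to0$ for all $h=o(n)$. If moreover the block counts are asymptotically Gaussian and $0<x<1$, an explicit inequality for their covariance is necessary for $D_n(\lfloor xn\rfloor)\to0$. It is sufficient when the support of the Stieltjes measure has a finite accumulation point. Under the same tail condition, the law of large numbers and the central limit theorem for the block counts determine the restriction to $\lfloor xn\rfloor$ points asymptotically in total variation.

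## 1 Introduction

For $\alpha\in[0,1)$ and $\theta>-\alpha$, the Ewens–Pitman model gives a partition of $[n]=\{1,\dots,n\}$ with block sizes $n_1,\dots,n_j$ the probability
$$\frac{\prod_{i=1}^{j-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)\uparrow}}\prod_{i=1}^j(1-\alpha)_{(n_i-1)\uparrow},$$
where $(a)_{j\uparrow}$ is the rising factorial; see [15]. We write $(a)_j$ for the falling factorial, $K_n$ for the number of blocks and $K_{r,n}$ for the number of blocks of size $r$. In the regime $\theta=\lambda n$, Bercu, Contardi, Dolera and Favaro [2] show that
$$\frac{K_{r,n}}n\longrightarrow\frac{(1-\alpha)_{(r-1)\uparrow}}{r!}\,\lambda^{1-\alpha}(1+\lambda)^{\alpha-r},\tag{1.1}$$
with jointly Gaussian fluctuations of order $\sqrt n$. The model is thus an instance of *microclustering* [1, 13]: the blocks are small and their number is proportional to $n$.

By Kingman's theorem [12], every exchangeable partition of $\mathbb N$ is a mixture of *paintboxes*. A paintbox assigns the points independently to atoms of masses $p_1,p_2,\dots$, or, with the remaining probability $p_0$, to a "dust" of singletons. No fixed mixture of paintboxes satisfies (1.1). For this reason microclustering models are commonly defined on each $[n]$ separately, with finite exchangeability only [3, 13].

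The scaled Ewens–Pitman model gives up less. For each $n$ it still extends to $\mathbb N$, by freezing $\theta$ at $\lambda n$. It is therefore natural to ask whether other microclustering models are also, approximately, infinitely exchangeable models with an $n$-dependent parameter, and if not, how many points are needed to see the difference. We show that the answer can be read from the two objects studied in [2]: the limit of the block counts and their covariance.

### 1.1 Main results

For each $n$, let $\Pi^{\{n\}}$ be an exchangeable partition of $[n]$. No relation between different $n$ is assumed. Let $\Pi^{\{n\}}_h$ be its restriction to $[h]$, with block counts $K_{r,h}$. Put $q=h/n$ and
$$D_n(h)=\inf\big\{d_{TV}(\Pi_h^{\{n\}},\Pi'_h):\ \Pi'\text{ an exchangeable partition of }\mathbb N\big\}.$$
The approximating partition may depend on $n$ and $h$. The function $D_n$ is nondecreasing.

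Throughout, $m_r\ge0$, $\sum_{r\ge1}rm_r=1$ and $m_1<1$. Our first assumption is:

**(M)** For every $j\ge2$, $\sum_rr^jm_r<\infty$ and $\sum_rr^jK_{r,n}=n\sum_rr^jm_r+O_P(\sqrt n)$.

Let $Y$ have the law $P(Y=r-1)=rm_r$, so that $Y$ counts the other members of the block of a typical point. Its factorial moments are
$$f_j=\mathbb E(Y)_j=\sum_r(r)_{j+1}m_r.$$
Let $k\in\{2,3,\dots,\infty\}$ be the least index such that no probability measure on $[0,\infty)$ has moments $f_0,\dots,f_k$. If $k<\infty$, set
$$f_k^*=\min\Big\{\int t^k\,\nu(dt):\ \nu\text{ on }[0,\infty),\ \int t^j\,\nu(dt)=f_j\text{ for }0\le j<k\Big\}.$$
The minimum is finite and attained (Lemma 2.2), so $f_k\ne f_k^*$. Write $\Phi$ for the standard normal distribution function.

**Theorem 1.1.** *Assume* (M), *and let $\tau\in[0,\infty]$.*

*(i) If $k<\infty$, $f_k<f_k^*$ and $nq^{k+1}\to\tau$, then*
$$D_n(h)\longrightarrow d_{TV}\Big(\mathrm{Po}\Big(\frac{\tau f_k}{(k+1)!}\Big),\mathrm{Po}\Big(\frac{\tau f_k^*}{(k+1)!}\Big)\Big).$$

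*(ii) If $k<\infty$, $f_k>f_k^*$ and $nq^{k+4/3}\to\tau$, then*
$$D_n(h)\longrightarrow\Psi(\gamma):=\inf_{s>0}\,\sup_{y\in\mathbb R}\big[\Phi(y)-e^{-\gamma/s}\Phi(y-s)\big],\qquad\gamma=\frac{\tau^{3/2}(f_k-f_k^*)^2}{(k+2)!\sqrt{k!\,f_{k-1}}}.$$

*(iii) If $k=\infty$, then $D_n(h)\to0$ whenever $h\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$.*

*In (i) and (ii) the limit is $0$ for $\tau=0$ and $1$ for $\tau=\infty$.*

The critical exponents form two sequences:
$$\tfrac23,\ \tfrac34,\ \tfrac45,\ \dots\qquad\text{and}\qquad\tfrac{10}{13},\ \tfrac{13}{16},\ \tfrac{16}{19},\ \dots$$
For a uniform perfect matching the threshold is $n^{2/3}$. If a third of the points lie in triples and the rest are singletons, it is $n^{3/4}$. If the fractions of points in blocks of sizes $1,2,5$ are $\frac14,\frac23,\frac1{12}$, then $(f_1,f_2,f_3)=(1,1,2)$ and the threshold is $n^{10/13}$.

Every exponent occurs. Give $Y$ the generating function $e^{z-1}+\epsilon(z-1)^k$ with $|\epsilon|$ small, take $\lfloor nm_r\rfloor$ blocks of each size $r\ge2$, and complete with singletons. Then $\epsilon<0$ gives case (i), and $\epsilon>0$ gives case (ii) if $k\ge3$.

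For larger $h$, blocks of unbounded size matter. Put $Z^{\{n\}}_r=(K_{r,n}-nm_r)/\sqrt n$. We use the following tail condition, which implies (M).

**(T)** All $m_r$ are positive, $\limsup_r m_{r+1}/m_r<1$, and for some $A\ge0$,
$$\sup_r\frac{|Z_r^{\{n\}}|}{r^A\sqrt{m_r}}=O_P(1).$$

By Markov's inequality, the last bound holds with $A=2$ if $\mathbb E|Z_r^{\{n\}}|\le C\sqrt{m_r}$ for all $r$ and $n$.

**Theorem 1.2.** *Let $\Pi^{\{n\}}$ and $\tilde\Pi^{\{n\}}$ satisfy* (T) *with the same sequence $(m_r)$.*

*(i) If $h=o(n)$, then $d_{TV}(\Pi_h^{\{n\}},\tilde\Pi_h^{\{n\}})\to0$.*

*(ii) If $Z^{\{n\}}$ and $\tilde Z^{\{n\}}$ have the same limit in finite-dimensional distributions, the same conclusion holds for $h=\lfloor xn\rfloor$ and every $x\in(0,1)$.*

Under (T), $Y$ has an exponential moment and is determined by its factorial moments. Hence $k=\infty$ if and only if $Y$ is mixed Poisson. With $\pi_r(t)=e^{-t}t^r/r!$, this means that
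$$m_r=\int\frac{\pi_r(t)}t\,\nu(dt),\qquad r\ge1,\tag{1.2}$$
for a unique probability measure $\nu$ on $[0,\infty)$. Integrands are extended by continuity at $0$. Define
$$u_r=rm_r-(r+1)m_{r+1},\qquad\Gamma_{rl}=m_r\mathbf 1_{\{r=l\}}-\int\frac{\pi_r(t)\pi_l(t)}t\,\nu(dt)-u_ru_l.\tag{1.3}$$
We write $\Sigma\succeq\Gamma$ if every finite principal submatrix of $\Sigma-\Gamma$ is positive semidefinite.

**Theorem 1.3.** *Assume* (T) *and* (1.2). *Then $D_n(h)\to0$ for every $h=o(n)$. Suppose in addition that $Z^{\{n\}}$ converges in finite-dimensional distributions to a centred Gaussian sequence with covariance $\Sigma$.*

*(i) If $\Sigma\not\succeq\Gamma$, then $\liminf_nD_n(\lfloor xn\rfloor)>0$ for every $x\in(0,1)$.*

*(ii) If $\Sigma\succeq\Gamma$ and the support of $\nu$ has a finite accumulation point, then $D_n(\lfloor xn\rfloor)\to0$ for every $x\in(0,1)$.*

The criterion does not depend on $x$. We make no claim for $x=1$.

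For the limit (1.1), $\nu$ is the Gamma law with shape $1-\alpha$ and rate $\lambda$. Among Gibbs partitions the criterion then reduces to a single number.

**Corollary 1.4.** *Let $\alpha\in[0,1)$ and $\lambda>0$. Let $m_r$ be the limit in* (1.1), *and put $m_0=\sum_{r\ge1}m_r$. Suppose that, given $K_n$, the law of $\Pi^{\{n\}}$ is proportional to $\prod_i(1-\alpha)_{(n_i-1)\uparrow}$, and that $(K_n-nm_0)/\sqrt n\xrightarrow{w}\mathcal N(0,s^2)$ with $s\ge0$. Then* (T) *holds, $Z^{\{n\}}$ is asymptotically Gaussian, and $D_n(h)\to0$ for $h=o(n)$. For each $x\in(0,1)$,*
$$D_n(\lfloor xn\rfloor)\to0\quad\Longleftrightarrow\quad s^2\ \ge\ s_*^2:=m_0-m_1^2-\frac{\lambda(1-m_1)^2}{1-\alpha},$$
*and $s_*^2>0$.*

The Ewens–Pitman model satisfies these hypotheses, by the central limit theorem for $K_n$ [4, 20]. For $\alpha=0$ we get $s_*^2=\lambda\log(1+1/\lambda)-\lambda/(1+\lambda)$, which is the Ewens variance. So the Ewens model lies exactly on the boundary of extendibility. For every $\alpha$, conditioning on $K_n=\lfloor nm_0\rfloor$ preserves approximate extendibility at all scales $o(n)$ and destroys it at every linear scale.

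Theorem 1.2 and Corollary 1.4 also give a converse to the main theorem of [2].

**Corollary 1.5.** *Suppose that $\Pi^{\{n\}}$ satisfies* (T) *with the limit* (1.1), *and that $Z^{\{n\}}$ has the same finite-dimensional limit as under the Ewens–Pitman model with $\theta=\lambda n$. Then, for every $x\in(0,1)$, the total variation distance between $\Pi^{\{n\}}_{\lfloor xn\rfloor}$ and the Ewens–Pitman $(\alpha,\lambda n)$ partition of $[\lfloor xn\rfloor]$ tends to zero.*

### 1.2 Related work

The finite de Finetti theorem of Diaconis and Freedman [5] gives $D_n(h)\le h(h-1)/(2n)$, which tends to zero for $h=o(\sqrt n)$. Stam's entropy bound [19], refined in [11], gives the same range when the number of blocks is of order $n$. These bounds use the empirical frequencies as the paintbox. Our constructions replace the empirical frequencies by a solution of a moment problem. Exact extendibility of Gibbs partitions is described by Gnedin and Pitman [8]. Gnedin [7] studies symmetries of finite partitions and notes that many exchangeable ones do not extend. For the regime $\theta=\lambda n$ see [1, 2, 4, 6, 20].

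Several of our tools have a history. Harris [9] related expected frequency counts to a moment problem. Raskhodnikova, Ron, Shpilka and Smith [16] and Valiant [21] used moment matching and Poisson approximation to construct pairs of distributions that are hard to distinguish, and scales of the form $n^{1-1/j}$ appear there. Here one finite population is compared with all mixtures of paintboxes at once. The conditional limit theorem in the appendix follows Holst [10], and Section 3 uses the classical device of extracting a Bernoulli component. To our knowledge, the classification and profiles in Theorem 1.1, and Theorems 1.2 and 1.3, are new.

### 1.3 Organization of the paper

Sections 2, 3 and 4 prove the three theorems in order, and Section 4.3 proves Corollary 1.4. Three auxiliary lemmas are proved in the appendix. The constants $c,C>0$ may change from line to line.

## 2 Proof of Theorem 1.1

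### 2.1 Samples as conditioned independent variables

The distance between two exchangeable partitions equals the distance between their *shapes*, that is, their vectors of block counts. An *urn* will be one of the following.

- A *population*: a fixed partition of $[n]$ with block sizes $N_i$, sampled $h$ times without replacement. Let $X_i\sim\mathrm{Bin}(N_i,q)$ be independent, and put $F_j=n^{-1}\sum_i(N_i)_{j+1}$.
- A *paintbox*, sampled $h$ times. Let $X_i\sim\mathrm{Po}(hp_i)$ be independent, and put $\mu=p_0\delta_0+\sum_ip_i\delta_{np_i}$ and $F_j=\int t^j\,d\mu$.

For fixed $n$ and $h$, we may split the dust and a small tail of the atoms into finitely many tiny atoms. This changes the sample law, $\mu$ and its moments arbitrarily little. In proving limit theorems we may therefore assume that there are finitely many atoms and no dust.

For both kinds of urn, the sample counts have the law of $(X_i)$ given $T:=\sum_iX_i=h$, and $\sum_i\mathbb E(X_i)_{j+1}=nq^{j+1}F_j$. Put $\eta_r=\sum_iP(X_i=r)$. Bonferroni's inequalities give, for fixed $r\le R$,
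$$r!\,\eta_r=\sum_{l=r}^R\frac{(-1)^{l-r}}{(l-r)!}\,nq^lF_{l-1}+O(nq^{R+1}F_R).\tag{2.1}$$

We use three standard facts.

**(F1)** A sum $J$ of independent Bernoulli variables with variance $\sigma^2>0$ is unimodal, and $\sup_j|\sigma P(J=j)-\Phi'((j-\mathbb EJ)/\sigma)|\le C/\sigma$; see [14]. In particular,
$$d_{TV}(J,J+1)=\max_jP(J=j)\le C(1+\sigma^2)^{-1/2}.$$

**(F2)** (Roos [17].) The vector $(\#\{i:X_i=r\})_{2\le r\le R}$ is within total variation distance $C\sum_r\eta_r^{-1}\sum_iP(X_i=r)^2$ of $\bigotimes_r\mathrm{Po}(\eta_r)$. Here $C$ is absolute, and terms with $\eta_r=0$ are omitted.

**(F3)** Consider at most $n/2$ points of a population, or a part of a paintbox of mass at most $1/2$. On this part the sample has density at most an absolute constant with respect to independent Bernoulli$(q)$ sampling, or Poisson sampling respectively.

For (F3), let $T'$ be the count outside the part. By Bayes' formula the density is at most $\max_jP(T'=j)/P(T=h)$. This ratio is bounded by Stirling's formula, since $\operatorname{Var}T'\ge\frac12\operatorname{Var}T$.

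### 2.2 Two lemmas

**Lemma 2.1.** *Fix $R$, and consider urns with $h\to\infty$, $q\to0$ and $\epsilon_n:=\max_i\mathbb EX_i\to0$. Then*
$$d_{TV}\Big((K_{2,h},\dots,K_{R,h}),\bigotimes_{r=2}^R\mathrm{Po}(\eta_r)\Big)\to0.$$
*The probability of a block larger than $R$ is at most $nq^{R+1}F_R+o(1)$.*

*Proof.* Before conditioning on $T=h$, the claims follow from (F2), whose bound is $O(\epsilon_n)$, and from Markov's inequality. Let $\mathcal G$ be generated by the variables $X_i\mathbf 1_{\{X_i\ge2\}}$. It suffices to show that $P(T=h\mid\mathcal G)/P(T=h)\to1$ in $L^1$.

Given $\mathcal G$, the variable $T$ is a constant plus a sum of independent Bernoulli variables. Its conditional variance $V$ is a sum of independent variables with values in $[0,1/4]$, and
$$h\ge\operatorname{Var}T\ge\mathbb EV\ge\sum_iP(X_i=0)P(X_i=1)\ge(1-\epsilon_n)^2h.$$
Hence $V/h\to1$ in probability and $\operatorname{Var}\mathbb E(T\mid\mathcal G)=o(h)$. By (F1), $\sqrt{2\pi h}\,P(T=h\mid\mathcal G)\to1$ in probability. By Stirling's formula, $\sqrt{2\pi h}\,P(T=h)\to1$. The ratio is nonnegative with mean one, so it converges in $L^1$. ∎

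**Lemma 2.2.** *Let $k<\infty$. The minimum $f_k^*$ is attained by a finitely supported measure $\nu$. If probability measures $\mu_n$ on $[0,\infty)$ satisfy $\int t^jd\mu_n\to f_j$ for $j<k$, then $\liminf\int t^kd\mu_n\ge f_k^*$.*

*If $f_k>f_k^*$, there is a monic polynomial $P$ of degree $k-1$, nonnegative on $[0,\infty)$, with $\int P\,d\nu=0$. In this case $k\ge3$.*

*Proof.* By Carathéodory's theorem, finitely many finite moments of a probability measure can be matched by a finitely supported one. So the infimum is finite. A bound on the $k$th moments gives tightness and uniform integrability of the lower powers. Fatou's lemma then gives both attainment and the lower limit.

Suppose that $f_k>f_k^*$, and let $\mathcal C$ be the convex cone generated by the vectors $(1,t,\dots,t^{k-1})$, $t\ge0$. Assume that $(f_0,\dots,f_{k-1})$ is interior to $\mathcal C$. For large $L$ it stays in $\mathcal C$ after subtracting $L^{1/2-k}(1,L,\dots,L^{k-1})$. It therefore has a finitely supported representing measure with $k$th moment at least $\sqrt L$. A mixture of this measure and $\nu$ has $k$th moment $f_k$, contrary to the definition of $k$.

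So the vector lies on the boundary of $\mathcal C$. A supporting hyperplane gives a nonzero polynomial of degree at most $k-1$ that is nonnegative on $[0,\infty)$ and has $\nu$-integral zero. Multiply it by a power of $t$ and normalize. Since $f_1>0$, it has a positive zero, which must be a multiple zero. Thus $k\ge3$. ∎

Note that $f_j>0$ for $j<k$. The profiles in Theorem 1.1 tend to $0$ as $\tau\to0$ and to $1$ as $\tau\to\infty$. For $\Psi$, take $s=\sqrt\gamma$ and $y=\gamma^{1/4}$ respectively. Since $D_n$ is monotone, we may assume that $0<\tau<\infty$.

### 2.3 The upper bounds

We condition on the shape of $\Pi^{\{n\}}$. By (M), it suffices to treat populations with $F_j=f_j+O(n^{-1/2})$ for $j\le k+1$. Their largest block has size $O(n^{1/(k+2)})=o(1/q)$, so Lemma 2.1 applies. Since $nq^{k+2}\to0$, with probability tending to one the sample has no block larger than $k+1$.

To a finitely supported probability measure $\nu'$ we associate a paintbox. For each support point $t>0$ of weight $w$, take $\lfloor nw/t\rfloor$ atoms of mass $t/n$, and let the rest be dust. Primes will refer to this paintbox. Then
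$$F_j'=\int t^j\,d\nu'+O\Big(n^{-1}\sum_{t\in\operatorname{supp}\nu'}t^{j+1}\Big).$$
If $F'_k$ is bounded, (2.1) gives, for $2\le r\le k$,
$$\eta_r\sim\frac{nq^rf_{r-1}}{r!}\to\infty,\qquad|\eta_r-\eta_r'|\le C\sum_{l=r}^knq^l|F'_{l-1}-f_{l-1}|+o(\sqrt{nq^r}).\tag{2.2}$$
We also use the bound $d_{TV}(\mathrm{Po}(a),\mathrm{Po}(b))\le|\sqrt a-\sqrt b|$.

*Case (i).* Take $\nu'=\nu$ from Lemma 2.2. By (2.2), the coordinates $2,\dots,k$ contribute $o(1)$ to the distance. Moreover $\eta_{k+1}\to\tau f_k/(k+1)!$ and $\eta'_{k+1}\to\tau f_k^*/(k+1)!$, and larger blocks are absent with high probability. Lemma 2.1 gives the upper bound.

*Case (iii).* For any integer $k\ge2$, repeat this argument with a finitely supported $\nu'$ having moments $f_0,\dots,f_k$. The two Poisson limits now agree, so $D_n(\lfloor n^{1-1/(k+1)}\rfloor)\to0$. This proves (iii).

*Case (ii).* Here
$$nq^k\sim\tau q^{-4/3},\qquad nq^{k+1}\sim\tau q^{-1/3},\qquad nq^{k+2}\sim\tau q^{2/3}.$$
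Put $\Delta=f_k-f_k^*$, fix $\ell>0$, and take
$$L=\ell q^{-2/3},\qquad w=\Delta L^{-k},\qquad\nu'=(1-w)\nu+w\delta_L.$$
Since $qL\to0$, Lemma 2.1 applies. Since $L^{k+1}/n=O(q^{5/3})$, we have
$$F'_j-f_j\sim\Delta L^{j-k}\quad(1\le j<k),\qquad F'_k-f_k=O(q),\qquad F'_{k+1}\sim\Delta L,\qquad F'_{k+2}\sim\Delta L^2.$$
We compare the coordinates one at a time.

- For $r<k$, (2.2) gives $|\eta_r-\eta'_r|/\sqrt{\eta_r}=O(q^{(k-r)/6})+o(1)\to0$.
- For $r=k$, (2.1) gives
$$\frac{\eta_k'-\eta_k}{\sqrt{\eta_k}}\to s:=\frac\Delta\ell\sqrt{\frac\tau{k!\,f_{k-1}}}.$$
- For $r=k+1$, (2.1) gives $\eta_{k+1}-\eta'_{k+1}=O(1)$, while $\eta_{k+1}\to\infty$.
- For $r=k+2$, we have $\eta_{k+2}\to0$ and $\eta'_{k+2}\to\tau\Delta\ell/(k+2)!=\gamma/s$.

Larger blocks are absent with high probability, because $nq^{k+3}F'_{k+2}\to0$. By the local limit theorem for the Poisson law, the distance between the two samples tends to
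$$d_{TV}\big(\mathcal N(0,1)\otimes\delta_0,\ \mathcal N(s,1)\otimes\mathrm{Po}(\gamma/s)\big)=\sup_y\big[\Phi(y)-e^{-\gamma/s}\Phi(y-s)\big].$$
As $\ell$ varies, $s$ takes every positive value. Hence $\limsup D_n(h)\le\Psi(\gamma)$.

### 2.4 The lower bounds

For every event $E$,
$$D_n(h)\ge P(\Pi_h^{\{n\}}\in E)-\sup_QQ(E),\tag{2.3}$$
where $Q$ runs over single paintboxes. Put
$$G_j=\frac{(j+1)!\,K_{j+1,h}}{nq^{j+1}},\qquad\sigma_n=\sqrt{\frac{k!\,f_{k-1}}{nq^k}}.$$
Fix $y$. Let $E$ be the event that no block is larger than $k+1$ and that the following conditions hold.

- In case (i): $|G_j-f_j|\le1/\log n$ for $1\le j<k$, and $K_{k+1,h}\le y$.
- In case (ii): $|G_j-f_j|\le q^{5/6}$ for $1\le j\le k-2$, $\ G_{k-1}\le f_{k-1}+y\sigma_n$, and $|G_k-f_k|\le1/\log n$.

By Lemma 2.1 and (2.1), $P(E)$ tends to $P(\mathrm{Po}(\tau f_k/(k+1)!)\le y)$ in case (i). In case (ii) it tends to $\Phi(y)$. Indeed, $\sigma_n\asymp q^{2/3}$, the biases are $O(q)$, and the fluctuations of $G_j$ are $O_P(q^{7/6})$ for $j\le k-2$ and $O_P(q^{1/6})$ for $j=k$.

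To bound the supremum in (2.3), consider a subsequence of paintboxes with $Q(E)\ge c>0$.

We first remove their large atoms. Let $b$ be the number of atoms with $hp_i>1/\log n$. The probability of having no block larger than $k+1$ decreases with the sample size, and $P(\mathrm{Po}(h)\le h)\ge1/2$. Thus
$$c\le2\,P\big(\mathrm{Po}(1/\log n)\le k+1\big)^b,$$
so $b=O((\log n)^{k+2})$. Turn these atoms into dust. Each count $K_{r,h}$ with $r\ge2$ decreases by at most $b$. The new paintbox $Q'$ therefore satisfies $Q'(E')\ge Q(E)$ for large $n$, where $E'$ is $E$ with the two-sided tolerances doubled.

Lemma 2.1 applies to $Q'$. Write $\mu_n$, $F'_j$ and $\eta'_r$ for its parameters. Since $\max_ihp_i\to0$,
$$r!\,\eta_r'=(1+o(1))\,nq^rF'_{r-1}.\tag{2.4}$$
We shall use Chebyshev's inequality in the following form: a set of $\mathrm{Po}(\eta)$-probability at least $c$ contains a point within $\sqrt{2\eta/c}$ of $\eta$.

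*Case (i).* This observation and (2.4) give $F_j'\to f_j$ for $j<k$. By Lemma 2.2, $\liminf\eta'_{k+1}\ge\tau f_k^*/(k+1)!$. Hence
$$\limsup Q(E)\le P\big(\mathrm{Po}(\tau f_k^*/(k+1)!)\le y\big).$$
The distance between two Poisson laws is attained on a half-line. Optimizing over $y$ in (2.3) proves (i).

*Case (ii).* In the same way, $F'_1,\dots,F_k'$ are bounded and $F_k'\to f_k$. Formula (2.1) then gives $r!\,\eta'_r/(nq^r)=F'_{r-1}+O(q)$ for $r\le k$. It follows that $F_j'=f_j+O(q^{5/6})$ for $j\le k-2$, and that $s_n=(F'_{k-1}-f_{k-1})/\sigma_n$ is bounded above.

With the polynomial $P$ of Lemma 2.2,
$$0\le\int P\,d\mu_n=(s_n+o(1))\,\sigma_n.$$
Pass to a subsequence on which $s_n\to s\in[0,\infty)$. Since $P$ vanishes on the support of $\nu$, we have $\int tP\,d\mu_n\to\Delta$. By the Cauchy–Schwarz inequality,
$$\Delta^2+o(1)\le\int P\,d\mu_n\int t^2P\,d\mu_n=(s+o(1))\,\sigma_n\,\big(F'_{k+1}+O(1)\big).$$
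By (2.4), $\liminf\eta'_{k+2}\ge\gamma/s$, read as $\infty$ when $s=0$. Lemma 2.1 now yields $\limsup Q(E)\le e^{-\gamma/s}\Phi(y-s)$. Therefore
$$\liminf D_n(h)\ge\sup_y\,\inf_{s>0}\big[\Phi(y)-e^{-\gamma/s}\Phi(y-s)\big].$$

It remains to exchange the supremum and the infimum. The bracket extends continuously to the compact interval $y\in[-\infty,\infty]$. It is quasi-concave in $y$, because its derivative changes sign once, from positive to negative. It is quasi-convex in $s$, because $e^{-\gamma/s}\Phi(y-s)$ is log-concave in $s$. These are the hypotheses of Sion's minimax theorem [18], so the lower bound equals $\Psi(\gamma)$. ∎

## 3 Proof of Theorem 1.2

### 3.1 A stability lemma

Fix $x<1$ and let $0<q\le x$. Write $b(M,r)=P(\mathrm{Bin}(M,q)=r)$ and $\bar b(M,r)=P(\mathrm{Bin}(M,q)\ge r)$, and put
$$s_r=\sum_M\frac{m_Mb(M,r)}M,\qquad\omega_M=\sum_{r=2}^M\frac{\bar b(M,r)}{\sqrt{s_r}}.$$

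**Lemma 3.1.** *Let $(m_r)$ be as in* (T). *There are $C,\kappa>0$, depending only on $(m_r)$ and $x$, such that $\omega_M\le Cq\,e^{-\kappa M}/\sqrt{m_M}$ for all $M$.*

The proof is in Appendix A.1. Let $\mathbb B$ be the separable Banach space of sequences with norm
$$\|z\|=\sum_Me^{-\kappa M}\frac{|z_M|}{\sqrt{m_M}}.$$

**Lemma 3.2.** *Let two populations of size $n$ have block counts $K_M$ and $K'_M$, both within $BM^A\sqrt{nm_M}$ of $nm_M$ for all $M$. For $h\le xn$, the distance between their samples of size $h$ is at most*
$$Cq\,\frac{\|K-K'\|}{\sqrt n}+\epsilon_n.$$
*Here $C$ depends only on $(m_r)$ and $x$, and $\epsilon_n\to0$ depends also on $A$ and $B$.*

*Proof.* Realize both populations on $[n]$ so that they share $L_M=\min(K_M,K_M')$ blocks of size $M$. Let $U$ be the set of remaining points. For large $n$ we have $L_1\ge nm_1/2$ and $|U|=O(\sqrt n)$, and all blocks have size $O(\log n)$.

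For each $M\ge2$, choose $\lceil m_1L_M/10\rceil$ shared blocks of size $M$, and attach to each its own shared singleton. Call these unions *cells*. For large $n$ there are enough singletons, and $U$ and the cells together contain at most $n/2$ points.

Sample both populations with the same uniform $h$-subset $H$. Condition on $H$ outside the cells and on the number of sampled points in each cell. The cells are then independent. Describe a sample by the numbers $\bar K_r$ of blocks of size at least $r$, for $r\ge2$. Together with $h$, these determine its shape.

Consider a cell with $M+1$ points, of which $r\ge2$ are sampled. With probability $r/(M+1)$ it produces blocks of sizes $r-1$ and $1$. Otherwise it produces one block of size $r$. These two outcomes differ by one in $\bar K_r$ and agree in every other coordinate. Cells with fewer than two sampled points contribute nothing.

Thus the $\bar K_r$ are conditionally independent. Each is a constant plus a sum of independent Bernoulli variables, with variance $\sigma_r^2$, say. The other sample has $\bar K'=\bar K+v$, where $v$ depends only on $H\cap U$. By (F1), the distance between the samples is at most
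$$C\sum_{r\ge2}\mathbb E\big[|v_r|\,(1+\sigma_r^2)^{-1/2}\big].$$

By (F3), we may evaluate this expectation under Bernoulli$(q)$ sampling, at the cost of a constant. Then $v$ is independent of the $\sigma_r$, and
$$\mathbb E|v_r|\le V_r:=\sum_M|K_M-K'_M|\,\bar b(M,r).$$
A cell contributes to $\mathbb E\sigma_r^2$ the amount
$$b(M+1,r)\frac{r(M+1-r)}{(M+1)^2}=(1-q)\,b(M,r)\frac r{M+1}\ge(1-x)\frac{b(M,r)}M.$$
Hence $\mathbb E\sigma_r^2\ge cS_r$, where $S_r=\sum_ML_Mb(M,r)/M$. Since $\sigma_r^2$ is a sum of independent variables in $[0,1/4]$, Chebyshev's inequality gives $\mathbb E(1+\sigma_r^2)^{-1/2}\le C(1+S_r)^{-1/2}$. The distance is therefore at most
$$C\sum_{r\ge2}\frac{V_r}{\sqrt{1+S_r}}.$$

Put $e_r=\sum_MM^A\sqrt{m_M}\,\bar b(M,r)$, and call $r$ *good* if $2Be_r\le\sqrt n\,s_r$. For good $r$ we have $S_r\ge ns_r/2$. By Lemma 3.1, the good indices contribute at most
$$\frac C{\sqrt n}\sum_M\omega_M|K_M-K'_M|\le Cq\,\frac{\|K-K'\|}{\sqrt n}.$$

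For the other indices, $V_r\le2B\sqrt n\,e_r\le4B^2e_r^2/s_r$. By Lemma 3.1, for $R\ge2$,
$$\sum_{r\ge R}\frac{e_r^2}{s_r}\le\Big(\sum_{M\ge R}M^A\sqrt{m_M}\,\omega_M\Big)^2\le Cq^2\Big(\sum_{M\ge R}M^Ae^{-\kappa M}\Big)^2.$$
For $q\le\delta$, their total contribution is thus $O(\delta^2)$. For $\delta\le q\le x$, every fixed $r$ is good for large $n$, uniformly in $q$, so their contribution tends to zero. Letting $\delta\to0$ completes the proof. ∎

### 3.2 Completing the proof

Use the larger of the two exponents $A$. Condition on the two shapes. By (T), they satisfy the hypothesis of Lemma 3.2 with probability close to one when $B$ is large. In that case $\|K-K'\|/\sqrt n$ is bounded, which proves (i).

The sets $\{z:|z_M|\le BM^A\sqrt{m_M}\text{ for all }M\}$ are compact in $\mathbb B$. So under (T), finite-dimensional convergence of $Z^{\{n\}}$ implies weak convergence in $\mathbb B$. Suppose that the two sequences have limits $Z$ and $\tilde Z$, coupled in any way. By Skorokhod's theorem and gluing, we can couple the shapes so that $(Z^{\{n\}},\tilde Z^{\{n\}})$ converges weakly to $(Z,\tilde Z)$. Lemma 3.2, followed by $B\to\infty$, gives
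$$\limsup_nd_{TV}\big(\Pi^{\{n\}}_{\lfloor xn\rfloor},\tilde\Pi^{\{n\}}_{\lfloor xn\rfloor}\big)\le\mathbb E\min\{1,C\|Z-\tilde Z\|\},\tag{3.1}$$
where $C$ depends only on $(m_r)$ and $x$. Taking $Z=\tilde Z$ proves (ii). ∎

## 4 Proof of Theorem 1.3

We need two lemmas, proved in Appendices A.2 and A.3.

**Lemma 4.1.** *Let $q\to x\in(0,1]$. Let $a$ be a finitely supported sequence with $a_0=0$, and put $S=\sum_ra_rK_{r,h}$.*

*(a) For paintboxes whose measures $\mu_n$ converge weakly to $\nu$,*
$$\frac1{\sqrt n}\Big(S-n\sum_ra_r\int\frac{\pi_r(qt)}t\,\mu_n(dt)\Big)\xrightarrow{w}\mathcal N(0,v_x(a)).$$
*The variance depends only on $\nu$, $x$ and $a$, and $v_1(a)=a^T\Gamma a$.*

*(b) Let $x<1$ and $c_M(q)=\sum_ra_rb(M,r)$. For populations with $K_M/n\to m_M$ for every $M$,*
$$\frac1{\sqrt n}\Big(S-\sum_MK_Mc_M(q)\Big)\xrightarrow{w}\mathcal N(0,w_x(a)).$$
*The variance depends only on $(m_r)$, $x$ and $a$.*

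For bounded measurable $g$ with $\int g\,d\nu=0$, put $(Jg)_r=\int g(t)\,t^{-1}\pi_r(t)\,\nu(dt)$. Let $Z^\circ$ be a centred Gaussian sequence with covariance $\Gamma$.

**Lemma 4.2.** *Let $(m_r)$ be as in Theorem 1.3. For each such $g$ there is a sequence of paintboxes with $\mu_n\to\nu$ weakly, whose samples of size $n$ satisfy* (T) *and have $Z^{\{n\}}\xrightarrow{w}Z^\circ+Jg$.*

Theorem 1.2(i) and Lemma 4.2 with $g=0$ give $D_n(h)\to0$ for $h=o(n)$.

Now let $Z$ be the Gaussian limit with covariance $\Sigma$. By (T), after enlarging $A$, the standard deviations of $Z_M$ and $Z_M^\circ$ are at most $CM^A\sqrt{m_M}$. Also, the identity $\sum_MMZ_M^{\{n\}}=0$ passes to the limit, so
$$\sum_MMZ_M=\sum_MMZ_M^\circ=0\quad\text{almost surely}.\tag{4.1}$$

### 4.1 Necessity of the covariance inequality

Fix $x\in(0,1)$ and $h=\lfloor xn\rfloor$, and suppose that $\Sigma\not\succeq\Gamma$. The form
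$$c\mapsto\operatorname{Var}\langle c,Z\rangle-\operatorname{Var}\langle c,Z^\circ\rangle$$
is continuous for the norm $\sum_M|c_M|M^A\sqrt{m_M}$, and it takes a negative value.

The sequences $c(x)$ of Lemma 4.1(b) are dense for this norm. Indeed, a continuous functional annihilating all of them is a bounded sequence $(y_M)_{M\ge1}$ such that every derivative of $\sum_My_Mz^M$ vanishes at $z=1-x$. Hence $y=0$. So we can choose $a$ such that the form is negative at $c=c(x)$.

Put $z_n=n\sum_Mm_Mc_M(q)$. Applying Lemma 4.1(b) conditionally on the shape of $\Pi^{\{n\}}$, we get
$$\frac{S-z_n}{\sqrt n}\xrightarrow{w}\mathcal N(0,\sigma^2),\qquad\sigma^2=w_x(a)+\operatorname{Var}\langle c,Z\rangle.$$
The same argument applies to the samples of size $n$ in Lemma 4.2 with $g=0$. Comparison with Lemma 4.1(a) shows that $v_x(a)=w_x(a)+\operatorname{Var}\langle c,Z^\circ\rangle$. Thus $\sigma^2<v_x(a)$.

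Lemma 4.1(b) and Poisson thinning also give, in probability,
$$\frac{K_{r,h}}n\to m_r(x):=\int\frac{\pi_r(xt)}t\,\nu(dt).$$
Let $\delta_n\to0$ slowly enough, and set
$$E=\{|S-z_n|\le\sqrt n\}\cap\{|K_{r,h}/n-m_r(x)|\le\delta_n\text{ for all }r\le1/\delta_n\}.$$
Then $P(E)\to P(|\mathcal N(0,\sigma^2)|\le1)$.

Consider paintboxes with $Q(E)$ bounded away from zero. Changing one draw changes $K_{r,h}$ by at most two, so $\operatorname{Var}_QK_{r,h}=O(n)$. Therefore
$$\frac{\mathbb E_QK_{r,h}}n=\int\frac{P(\mathrm{Bin}(h,t/n)=r)}t\,\mu_n(dt)\to m_r(x).$$
The integrand is at most $1/t$ and converges locally uniformly to $\pi_r(xt)/t$. So for every vague limit $\mu$ of $\mu_n$, the measures $e^{-xt}\mu(dt)$ and $e^{-xt}\nu(dt)$ have the same moments. They have exponential moments, so $\mu=\nu$. Hence $\mu_n\to\nu$ weakly.

By Lemma 4.1(a), $S/\sqrt n$ is asymptotically normal under $Q$, with variance $v_x(a)$ and some centring. Among intervals of a given length, a normal law gives most mass to the centred one. Consequently
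$$\limsup Q(E)\le P(|\mathcal N(0,v_x(a))|\le1)<\lim P(E).$$
Inequality (2.3) proves (i).

### 4.2 Sufficiency

Suppose that $\Sigma\succeq\Gamma$. Write $Z=Z^\circ+W$, where $W$ is centred Gaussian with covariance $\Sigma-\Gamma$ and independent of $Z^\circ$. Then $\mathbb E\|W\|<\infty$, and $\sum_MMW_M=0$ by (4.1).

We claim that $W$ lies almost surely in the closure in $\mathbb B$ of the linear space $\{Jg\}$. Let $y$ be a continuous functional annihilating this space, so that $|y_M|\le C/\sqrt{m_M}$. Since $\nu\ne\delta_0$, (1.2) gives $m_M\ge c^M/M!$. Hence
$$F(t)=\sum_My_M\frac{\pi_M(t)}t$$
is an entire function. It is $\nu$-integrable because $\sum_M\sqrt{m_M}<\infty$, and $\int Fg\,d\nu=0$ for every admissible $g$. So $F$ is constant on the support of $\nu$. The support has a finite accumulation point, so $F$ is constant everywhere. This means that $y_M$ is proportional to $M$, and so $y$ annihilates $W$. The claim follows from the Hahn–Banach theorem.

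Given $\epsilon>0$, we can therefore choose a random $g$, a function of $W$ taking finitely many values, with $\mathbb E\|W-Jg\|\le\epsilon$. Mix the paintboxes of Lemma 4.2 according to the law of $g$. The resulting partitions of $[n]$ are infinitely extendible, satisfy (T), and have limit $Z^\circ+Jg$. By (3.1), $\limsup D_n(\lfloor xn\rfloor)\le C\epsilon$, with $C$ independent of $\epsilon$. This proves (ii). ∎

### 4.3 Proof of Corollary 1.4

We derive the covariance directly, in the form needed here. Given $K_n=j$, the block sizes in random order are $j$ independent variables with law $(m_r/m_0)_{r\ge1}$, conditioned to have sum $n$ [15, Chapter 1]. Suppose that $(j-nm_0)/\sqrt n\to\xi$, and apply Lemma A.1 to the sizes minus one.

By that lemma and Bayes' formula, each half of the $j$ variables has bounded density with respect to its unconditioned law. Thus $\mathbb E|K_{r,n}-nm_r|\le C\sqrt{nm_r}$, conditionally on $K_n=j$ and uniformly for bounded $\xi$. This gives (T).

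The lemma also shows that the conditional limit of $Z^{\{n\}}$ is Gaussian with mean $\xi v$ and covariance $\Sigma^0$. Writing $\bar r=1/m_0$ and $\varsigma^2$ for the mean and variance of the size law, these are
$$v_r=\frac{m_r}{m_0}\Big(1-\frac{\bar r(r-\bar r)}{\varsigma^2}\Big),\qquad\Sigma^0_{rl}=m_r\mathbf 1_{\{r=l\}}-\frac{m_rm_l}{m_0}\Big(1+\frac{(r-\bar r)(l-\bar r)}{\varsigma^2}\Big).$$
Hence $\Sigma=\Sigma^0+s^2vv^T$. Note that $\sum_rv_r=1$ and $\sum_rrv_r=0$, and that $\Sigma^0$ annihilates the sequences $(1)_{r\ge1}$ and $(r)_{r\ge1}$.

Put
$$w_r=(r+1)m_{r+1}=\frac{(r-\alpha)m_r}{1+\lambda},\qquad\Sigma^*=\operatorname{Diag}(m)-uu^T-\frac{ww^T}{f_1},$$
where $f_1=(1-\alpha)/\lambda$. Since $\sum_rru_r=1$ and $\sum_rrw_r=f_1$, the matrix $\Sigma^*$ annihilates $(r)_{r\ge1}$. The symmetric matrix $\Sigma^*-\Sigma^0$ has its columns in the span of $(m_r)$ and $(rm_r)$, and they are orthogonal to $(r)_{r\ge1}$. It is therefore a multiple of $vv^T$. Summing all entries identifies the multiple as $s_*^2$. So
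$$\Sigma-\Gamma=(\Sigma^*-\Gamma)+(s^2-s_*^2)\,vv^T.$$

Let $\Lambda(dt)=\nu(dt)/t$ and $\varphi_c=\sum_rc_r\pi_r$. By (1.3),
$$c^T(\Sigma^*-\Gamma)c=\int\varphi_c^2\,d\Lambda-\frac{\big(\int t\varphi_c\,d\Lambda\big)^2}{\int t^2\,d\Lambda}\ge0.$$
Thus $s^2\ge s_*^2$ implies $\Sigma\succeq\Gamma$. For $c\equiv1$ the inequality is strict, and $\Gamma$ is a covariance, so $s_*^2>0$.

Conversely, suppose that $s^2<s_*^2$ and $\Sigma\succeq\Gamma$. Then $|\langle c,v\rangle|\le C\|\varphi_c\|_{L^2(\Lambda)}$ for finitely supported $c$. The same bound holds for $\langle c,w\rangle=\int t\varphi_c\,d\Lambda$. The vectors $v$ and $w$ are linearly independent, so $m$ lies in their span, and the bound also holds for $\langle c,m\rangle=\int\varphi_c\,d\Lambda$.

By the Riesz theorem there is $\psi\in L^2(\Lambda)$ such that
$$\int t^je^{-t}(1-\psi(t))\,\nu(dt)=0\qquad\text{for all }j\ge0.$$
The Cauchy–Schwarz inequality gives $\psi\in L^1(\nu)$, so uniqueness of Laplace transforms gives $\psi=1$. This is impossible: $\Lambda$ has density of order $t^{-1-\alpha}$ near zero, and so has infinite mass. Theorem 1.3 now gives the corollary. ∎

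## Appendix

### A.1 Proof of Lemma 3.1

There is $\varrho<1$ such that $m_M\le C\varrho^{M-r}m_r$ for $M\ge r$. Choose $q_0\in(0,x)$ with $\sqrt\varrho+\sqrt{q_0}<1$.

For $q\le q_0$, use $s_r\ge m_rq^r/r$ and $\bar b(M,r)\le\binom Mrq^r$. These give
$$\sqrt{m_M}\,\omega_M\le C\sqrt M\sum_{r=2}^M\binom Mr\varrho^{(M-r)/2}q^{r/2}\le CM^{5/2}\,q\,(\sqrt\varrho+\sqrt{q_0})^{M-2}.$$

For $q_0\le q\le x$, it suffices to show that $t_{M,r}=\bar b(M,r)\sqrt{m_M/s_r}$ is exponentially small in $M$, uniformly in $r$ and $q$. Let $0<\delta<(1-x)/2$.

If $qM\le(1-\delta)r$, then $b(M,\cdot)$ is nonincreasing from $r$ on, so $\bar b(M,r)\le Mb(M,r)$. Also $s_r\ge m_Mb(M,r)/M$. Hoeffding's inequality gives
$$t_{M,r}\le M^{3/2}\sqrt{b(M,r)}\le M^{3/2}e^{-\delta^2q_0^2M}.$$

If $qM>(1-\delta)r$, put $M_1=\lceil(1-2\delta)r/q\rceil$. Then $r\le M_1\le M$ and $M-M_1\ge\delta M-1$. The entropy lower bound for binomial probabilities gives
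$$b(M_1,r)\ge\frac1{M_1+1}\exp\Big(-\frac{(r-qM_1)^2}{M_1q(1-q)}\Big)\ge\frac cM\,e^{-C_0\delta^2M},\qquad C_0=\frac8{q_0(1-x)}.$$
Using $s_r\ge m_{M_1}b(M_1,r)/M_1$, we get $t_{M,r}\le CM(\varrho^\delta e^{C_0\delta^2})^{M/2}$. This is exponentially small once $\delta$ is small enough. ∎

### A.2 Proof of Lemma 4.1

**Lemma A.1.** *For each $n$, let $X_i$ be finitely many independent nonnegative integer variables with $\sum_iP(X_i=0)P(X_i=1)\ge cn$. Let $a$ be bounded, and put $S=\sum_ia_{X_i}$ and $T=\sum_iX_i$. Then $\max_jP(T=j)\le C/\sqrt n$.*

*Suppose also that $(S-\mathbb ES,T-\mathbb ET)/\sqrt n$ converges weakly to a centred Gaussian pair $(U,V)$, and that integers $h$ satisfy $(h-\mathbb ET)/\sqrt n\to y$. Then $\sqrt n\,P(T=h)$ has a positive limit. Given $T=h$, the variable $(S-\mathbb ES)/\sqrt n$ converges weakly to the law of $U$ given $V=y$.*

*Proof.* Fourier inversion gives
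$$2\pi\sqrt n\,\mathbb E\big[e^{iz(S-\mathbb ES)/\sqrt n}\mathbf 1_{\{T=h\}}\big]=\int_{-\pi\sqrt n}^{\pi\sqrt n}\mathbb E\,e^{i[z(S-\mathbb ES)+u(T-h)]/\sqrt n}\,du.$$
Put $u'=u+z(a_1-a_0)$. The squared modulus of the $i$th factor of the integrand is at most
$$1-2P(X_i=0)P(X_i=1)\big(1-\cos(u'/\sqrt n)\big).$$
For fixed $z$ and large $n$, the integrand is therefore at most $e^{-c'u'^2}$ in modulus. This proves the first claim and shows that $\operatorname{Var}V>0$. Apply dominated convergence, and divide by the same identity at $z=0$. ∎

We apply this to the variables of Section 2.1. In (a), $\sum_iP(X_i=0)P(X_i=1)=h\int e^{-2qt}\,d\mu_n\ge cn$. In (b), the same bound follows from the blocks of any fixed size $M$ with $m_M>0$.

In both cases $\max_i\mathbb EX_i=o(n)$. This follows from tightness of $\mu_n$ in (a), and from $\sum_MMm_M=1$ in (b). Thus $\sum_i\mathbb E(X_i-\mathbb EX_i)^4=o(n^2)$. The fourth central moments of the $a_{X_i}$ sum to $O(n)$, so Lyapunov's condition holds.

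The covariance matrix of $(S,T)$, divided by $n$, converges. In (b), $\operatorname{Var}T/n=q(1-q)$, and the other entries are sums of bounded functions of $M$ against $K_M/n$. In (a), the entries are integrals against $\mu_n$ of uniformly bounded continuous functions that converge locally uniformly. For $x=1$ the limits in (a) are
$$\operatorname{Var}U=\sum_ra_r^2m_r-\int\Big(\sum_ra_r\pi_r(t)\Big)^2\frac{\nu(dt)}t,\qquad\operatorname{Cov}(U,V)=\sum_ra_ru_r,\qquad\operatorname{Var}V=1.$$
The conditional variance is then $a^T\Gamma a$. ∎

### A.3 Proof of Lemma 4.2

For large $n$, $\nu_n=(1+g/\sqrt n)\nu$ is a probability measure bounded by $2\nu$. Put $\Lambda_n(dt)=\nu_n(dt)/t$ on $(0,\infty)$. Choose points $t_i>0$ with
$$\#\{i:t_i>t\}=\lfloor n\Lambda_n(t,\infty)\rfloor\quad\text{for almost every }t>0,$$
and let $p_i=t_i/n$. The rounding error is at most $\epsilon(t)=\min\{1,n\Lambda_n(t,\infty)\}$.

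Since $\int e^{(z-1)t}\,\nu(dt)=\sum_rrm_rz^{r-1}$ is finite for some $z>1$, we have $\max_it_i=O(\log n)$ and $\int\epsilon(t)\,dt=O(\log n)$. Thus $\sum_ip_i\le1$, and the dust has mass $\nu_n(\{0\})+O(n^{-1}\log n)$. Integration by parts against smooth test functions gives $\mu_n\to\nu$.

Let $\eta_r=n\int t^{-1}\pi_r(t)\,\mu_n(dt)$. For $r\ge2$, integration by parts and $|\pi_r'|\le\pi_{r-1}+\pi_r$ give
$$\big|\eta_r-nm_r-\sqrt n\,(Jg)_r\big|\le\int|\pi_r'(t)|\,\epsilon(t)\,dt\le\min\Big\{2,\ 4n\sum_{M\ge r}m_M\Big\}\le C\min\{1,nm_r\}.$$
For $r=1$ the left side is $O(\log n)$. Lemma 4.1(a) with $x=1$ now gives the limit $Z^\circ+Jg$.

It remains to check (T). Since $|(Jg)_r|\le Cm_r$, we have $\eta_r\le Cnm_r$ and $|\eta_r-nm_r|\le C\sqrt{nm_r}$. Divide the atoms and the dust into three parts, each of mass at most $1/2$. Under Poisson sampling, the contribution of each part to $K_{r,n}$ has variance at most $\eta_r$. By (F3), $\mathbb E|K_{r,n}-\eta_r|\le C\sqrt{\eta_r}$. Hence $\mathbb E|Z_r^{\{n\}}|\le C\sqrt{m_r}$, which gives (T). ∎

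## References

[1] M. Beraha and S. Favaro. Large-scale entity resolution via microclustering Ewens–Pitman random partitions. Preprint, 2025.

[2] B. Bercu, C. Contardi, E. Dolera and S. Favaro. A central limit theorem for the Ewens–Pitman random partition in the large-θ regime via a martingale approach. arXiv:2601.18935.

[3] B. Betancourt, G. Zanella and R. C. Steorts. Random partition models for microclustering tasks. arXiv:2004.02008.

[4] C. Contardi, E. Dolera and S. Favaro. Laws of large numbers and central limit theorem for Ewens–Pitman model. 2025.

[5] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8 (1980).

[6] S. Feng. Large deviations associated with Poisson–Dirichlet distribution and Ewens sampling formula. *Ann. Appl. Probab.* 17 (2007).

[7] A. Gnedin. Symmetries of random partitions. arXiv:2606.22533.

[8] A. Gnedin and J. Pitman. Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138 (2006).

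[9] B. Harris. Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.* 30 (1959).

[10] L. Holst. Two conditional limit theorems with applications. *Ann. Statist.* 7 (1979).

[11] O. Johnson, L. Gavalakis and I. Kontoyiannis. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

[12] J. F. C. Kingman. The representation of partition structures. *J. London Math. Soc.* 18 (1978).

[13] J. Miller, B. Betancourt, A. Zaidi, H. Wallach and R. C. Steorts. Microclustering: when the cluster sizes grow sublinearly with the size of the data set. arXiv:1512.00792.

[14] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77 (1997).

[15] J. Pitman. *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875, Springer, 2006.

[16] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39 (2009).

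[17] B. Roos. On the rate of multivariate Poisson convergence. *J. Multivariate Anal.* 69 (1999).

[18] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958).

[19] A. J. Stam. Distance between sampling with and without replacement. *Statist. Neerlandica* 32 (1978).

[20] K. Tsukuda. Estimating the large mutation parameter of the Ewens sampling formula. *J. Appl. Probab.* 54 (2017).

[21] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.* 40 (2011).
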